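# Accuracy versus Speedup in Distributed Graph Processing

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the $k$-machine model, an $n$-node graph is randomly partitioned among $k$ machines that communicate over links of bounded bandwidth. Broadcast algorithms compute PageRank and approximate shortest paths in $\tilde O(n/k)$ rounds. Connectivity, and PageRank to constant accuracy, take only $\tilde O(n/k^2)$ rounds. We study how the speedup depends on the accuracy that is required.

We show that, for accurate PageRank, linear speedup is the limit. Let the reset probability be constant and let $k_0\le k\le\sqrt n$, where $k_0$ is a constant. Then computing the PageRank of an unweighted directed graph to $\ell_1$ error $\min\{k^{-3/2},1/\log^2 n\}$ takes $\tilde\Theta(n/k)$ rounds, so power iteration is optimal up to polylogarithmic factors. For the same $k$ and $k^{-1/2}\le\varepsilon\le 1/\log^2 n$, error $\varepsilon$ requires $\tilde\Omega(n/(\varepsilon k^2))$ rounds. These bounds hold for arbitrary randomized algorithms with a small constant failure probability, although each edge is known to the machines of both its endpoints.

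We also show that giving up accuracy buys superlinear speedup for shortest paths. In undirected graphs with polynomially bounded positive integer weights, single-source distances can be $\alpha$-approximated in $\tilde O(n/(k\alpha^2)+n/k^2)$ rounds for every $\alpha\ge C\log n$, where $C$ is a constant. The speedup is thus quadratic once $\alpha$ reaches about $\sqrt k$.

## 1 Introduction

Systems such as Pregel [13] spread the vertices of a large graph over many machines and compute by exchanging messages. Klauck, Nanongkai, Pandurangan and Robinson [12] introduced the $k$-machine model in order to understand how fast the running time of such a system can fall as machines are added. Their Conversion Theorem turns broadcast algorithms into $k$-machine algorithms with linear speedup. They obtained $\tilde O(n/k)$ rounds for connectivity, PageRank, $O(\log n)$-approximate shortest paths and other problems.

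Pandurangan, Robinson and Scquizzato later achieved $\tilde O(n/k^2)$ rounds for connectivity [16] and for PageRank to constant accuracy [17]. One could therefore hope that linear speedup is only a weakness of broadcasting. We show that for accurate PageRank it is inherent, and that for coarse distances it can be beaten.

**1.1 Model** There are $k\le n$ machines, and every two are joined by a link. In each synchronous round a link carries one bit in each direction. Local computation is free. Each vertex of the input graph is assigned independently to a uniformly random *home* machine, and the assignment is known to all. A machine knows all edges incident to its vertices. In a directed graph this includes incoming as well as outgoing edges. The value computed for a vertex must be output by its home machine.

Failure probability is over the partition and the coins. We allow public coins. This makes no difference to the upper bounds, since by Newman's theorem [15] $O(\log n)$ shared random bits suffice.

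For a directed graph in which every out-degree $\deg(v)$ is positive, the *PageRank* vector is the solution of
$$\pi(u)=\frac{\gamma}{n}+(1-\gamma)\sum_{v\to u}\frac{\pi(v)}{\deg(v)} .$$
The reset probability $\gamma\in(0,1)$ is a constant throughout. An estimate $\hat\pi$ has *$\ell_1$ error* $\varepsilon$ if $\sum_u|\hat\pi(u)-\pi(u)|\le\varepsilon$. It has *relative error* $\varepsilon$ if $|\hat\pi(u)-\pi(u)|\le\varepsilon\pi(u)$ for all $u$, which is a stronger guarantee. Our lower bound is for $\ell_1$ error and our upper bound is for relative error.

**Notation.** The notation $\tilde O$ hides factors and an additive term that are polylogarithmic in $n$, and $\tilde\Omega$ hides polylogarithmic factors. "W.h.p." means with probability $1-n^{-c}$ for any desired constant $c$. We assume that $n$ is large. Logarithms are binary, except that entropy $H$ and mutual information $I$ are in nats.

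**1.2 Our Results and Techniques** Table 1 summarizes the results.

| Problem | Upper bound | Lower bound |
|---|---|---|
| PageRank, constant relative error | $\tilde O(n/k^2)$ [17] | $\tilde\Omega(n/k^2)$ [17] |
| PageRank, $\varepsilon\ge k^{-1/2}$ | $\tilde O(n/(\varepsilon^2k^2))$ | $\tilde\Omega(n/(\varepsilon k^2))$ * |
| PageRank, $k^{-3/2}\le\varepsilon\le k^{-1/2}$ | $\tilde O(n/k)$ | $\tilde\Omega(n/(\sqrt\varepsilon\,k^{7/4}))$ * |
| PageRank, $n^{-O(1)}\le\varepsilon\le k^{-3/2}$ | $\tilde O(n/k)$ | $\tilde\Omega(n/k)$ * |
| $\alpha$-approximate undirected distances, $\alpha\ge C\log n$ | $\tilde O(n/(k\alpha^2)+n/k^2)$ † | |

Table 1: Round complexity. * New (Theorem 2.1), for $k_0\le k\le\sqrt n$ and $\varepsilon\le1/\log^2n$. † New (Theorem 3.2).

**Lower Bounds.** Our main result, Theorem 2.1, is a lower bound of
$$\tilde\Omega\Big(\frac n{k^2}\cdot\min\Big\{\frac1\varepsilon,\ \frac{k^{1/4}}{\sqrt\varepsilon},\ k,\ \sqrt n\Big\}\Big)$$
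rounds for PageRank in directed graphs, for $k_0\le k\le n^{3/4}$ and $\varepsilon\le1/\log^2n$. The best published bound was $\tilde\Omega(n/k^2)$ [17]. It follows that no algorithm combines quadratic speedup with the logarithmic dependence on $1/\varepsilon$ that power iteration has. It also follows that, for $k_0\le k\le\sqrt n$, the Conversion Theorem's cost of $\tilde O(n/k)$ for $\tilde O(n)$ broadcasts cannot be improved, even when each vertex outputs only $O(\log n)$ bits.

The two methods of [12] stop at $n/k^2$ here. Two players can run power iteration with $\tilde O(n)$ bits, and a machine outputs only $\tilde O(n/k)$ bits. Nor can we isolate one machine and argue that it must reveal its input, since other machines already know almost all of its edges.

We isolate a *group* of machines whose total bandwidth is less than one bit per vertex. In our hard graph, certain source vertices are secretly heavy, and each target must learn the total weight of its in-neighbors. The group knows which of its own sources are heavy, but cannot afford to report their contribution. The machines hosting the targets know the same edges, but each learns little about the heavy set. The Sharing Lemma (Lemma 2.2) shows that, given the record of one such machine, its edges and the heavy set remain almost independent. This allows us to analyze these machines one at a time, even though together they may know everything.

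**Algorithms and Upper Bounds.** The PageRank upper bounds use known algorithms, and we only track the dependence on $\varepsilon$. The bound for distances is new. To our knowledge, the best previous bound for stretch up to $\sqrt k$ was $\tilde O(n/k)$ [12, 7].

The difficulty is that a machine cannot afford to learn even one bit about each neighbor of its vertices. We grow a sparse subgraph and embed its metric in a normed space. Two machines then use $\ell_2$ sketches to find which of their common edges are still stretched. An edge of stretch $t$ stands out among $t^2$ short edges, which explains the quadratic saving.

**1.3 Related Work** Lower bounds that grow with the number of players are known in message-passing models in which the edges are distributed among the players [18, 23]. These arguments need a player's input to be hidden from the others, which fails under a vertex partition. For vertex-partitioned inputs there are polynomial lower bounds for one-round sketches [4, 19]. They do not apply to interactive algorithms.

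Our proof borrows three ideas. Setting one party against all others follows Phillips, Verbin and Zhang [18]. Asking many independent queries of one short message follows Babai, Gál, Kimmel and Lokam [6]. The coupling in Section 2.4 is Marton's [14].

On the algorithmic side, the saving of $t^2$ in detecting a gap of $t$ is familiar from the $\ell_\infty$ distance problem [1, 20]. Our sampling lemma adapts that of Karger, Klein and Tarjan [11]. Filtser, Kapralov and Nouri [10] construct spanners of polynomial stretch from linear sketches, in streams and in simultaneous communication.

## 2 A Lower Bound for PageRank

THEOREM 2.1. (LOWER BOUND FOR PAGERANK) *For every $\gamma\in(0,1)$ there are constants $\delta>0$ and $k_0$ with the following property. Let $k_0\le k\le n^{3/4}$ and $0<\varepsilon\le1/\log^2n$. Every public-coin algorithm that computes the PageRank of unweighted directed $n$-node graphs to $\ell_1$ error $\varepsilon$, with failure probability at most $\delta$, takes*
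$$\tilde\Omega\Big(\frac n{k^2}\cdot\min\Big\{\frac1\varepsilon,\ \frac{k^{1/4}}{\sqrt\varepsilon},\ k,\ \sqrt n\Big\}\Big)$$
*rounds.*

**2.1 The Hard Distribution** Let $L_0$ be a large constant, and let $c$ and $\delta$ be small constants. They depend only on $\gamma$ and are chosen in the proof of Lemma 2.1. Put $k_0=L_0^2$, $\lambda=\lceil\log^3n\rceil$ and
$$L=\Big\lfloor\min\Big\{\frac{c}{\varepsilon\sqrt\lambda},\ \Big(\frac{c\sqrt k}{\varepsilon\sqrt\lambda}\Big)^{1/2},\ \frac k{L_0},\ \sqrt{\frac n{8\lambda}}\Big\}\Big\rfloor .$$
Further, put
$$s=\lambda L^2,\qquad d=\lambda L,\qquad q=\max\{L/k,\,1/L\},\qquad \sigma^2=qd .$$
These choices give
$$L\ge L_0,\qquad q\le1/L_0,\qquad s\le n/8,\qquad \sigma^2=\max\{s/k,\lambda\},\qquad \varepsilon L\sigma\le c. \tag{1}$$
We assume that an algorithm runs in
$$T\le \frac{nL}{\lambda^3k^2} \tag{2}$$
rounds and derive a contradiction. This proves the theorem.

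**Graph $G(X,A)$.** There are $\lfloor n/(4s)\rfloor$ *gadgets*, each with $s$ *sources* and $s$ *targets*. There are also a *hub* $z_0$ and two *sinks* $z_1,z_2$. The remaining vertices, at least $n/2-3$ of them, are *feeders*. The edges are as follows.

- Every feeder points to the hub. The hub, the sources and the targets point to $z_1$. The sinks point to each other.
- Each source $v$ has a label $X_v\in\{0,1\}$. The hub points to $v$ if $X_v=1$.
- Each source $v$ and target $u$ of the same gadget have a sign $A_{vu}\in\{-1,1\}$. The edge $v\to u$ is present if $A_{vu}=1$.

All labels and signs are independent. The signs are uniform and $\Pr[X_v=1]=q$. This distribution does not depend on the partition.

**Groups and receivers.** Set aside the home machine of the hub. Call the first $\lfloor(k-1)/2\rfloor$ of the other machines *receivers*. From those that remain, form $L$ disjoint *groups* of $\lfloor k/(4L)\rfloor$ machines each. By (1) and Chernoff bounds, the partition satisfies the following with probability $1-o(1)$.

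- (P1) Each group hosts between $d/16$ and $d$ sources of each gadget.
- (P2) Each receiver hosts at most $2\sigma^2$ targets of each gadget.
- (P3) The receivers together host at least $n/32$ targets.

By averaging, we fix such a partition and the coins so that the algorithm fails with probability at most $2\delta$ over $(X,A)$. The algorithm is now deterministic. We clip its outputs to $[0,1]$ and round them to multiples of $n^{-3}$, which adds at most $n^{-2}$ to the $\ell_1$ error.

For a receiver $j\ge1$, let $U_j$ be the set of its targets. Let $\Pi_j$ be the at most $2kT$ bits that it sends and receives, and let $O_j$ be its outputs for $U_j$. Let $X_{\rm rec}$ be the labels of the sources hosted by receivers, and let $X^g$ be the labels of the sources hosted by group $g$.

The vectors $X^1,\dots,X^L$ are independent of each other and of $(A,X_{\rm rec})$. Hence $\sum_g I(X^g;\Pi_j\mid A,X_{\rm rec})\le2kT$ for each $j$. We can therefore fix a group $g$ with
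$$\sum_j I(X^g;\Pi_j\mid A,X_{\rm rec})\le 2k^2T/L\le 2n/\lambda^3. \tag{3}$$

Let $V$ be the set of sources hosted by this group, and let $V(u)$ be those in the gadget of target $u$. Let $A_j$ consist of the signs $A_{vu}$ with $u\in U_j$ and $v\in V(u)$. Let $A_0$ consist of all signs that lie in no $A_j$. The *record* of receiver $j$ is
$$R_j=(\Pi_j,\,O_j,\,A_0,\,X_{\rm rec}).$$
The input of receiver $j$ is determined by $(A_j,A_0,X_{\rm rec})$. The input of a machine that is neither a receiver nor in group $g$ is determined by $(X,A_0)$.

From now on $u$ ranges over the targets hosted by receivers. Define
$$Z_u=\sum_{v\in V(u)}(X_v-q)A_{vu}.$$

**2.2 From PageRank to a Correlation**

LEMMA 2.1. *There are signs $\theta_u\in\{-1,1\}$, with $\theta_u$ a function of $(X,R_j)$ for $u\in U_j$, such that $\mathbb E\sum_u\theta_uZ_u=\Omega(n\sigma)$.*

*Proof.* The implied constants in this proof depend only on $\gamma$. By (P1), $\sigma^2/32\le \mathbb EZ_u^2\le\sigma^2$. The terms of $Z_u$ are independent, symmetric and bounded by $1$, so $\mathbb EZ_u^4\le3\sigma^4+\sigma^2$. Hölder's inequality gives $\mathbb E|Z_u|=\Omega(\sigma)$. By (P3), $\mathbb E\sum_u|Z_u|=\Omega(n\sigma)$.

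We now estimate $Z_u$ from the output. The feeders give the hub a fixed PageRank $\pi(z_0)=\Theta(1)$. Write $|X|=\sum_vX_v$ and $\omega=(1-\gamma)\pi(z_0)/(1+|X|)$. Every source $v$ has
$$\pi(v)=\gamma/n+\omega X_v=\bar\pi+\omega(X_v-q),\qquad\text{where }\bar\pi=\gamma/n+q\omega .$$
The sources in $V(u)$ contribute $(1-\gamma)C_u$ to $\pi(u)$, where
$$C_u=\sum_{v\in V(u)}\frac{(1+A_{vu})\,\pi(v)}{2\deg(v)} .$$
All other terms of $\pi(u)$ are functions of $(X,A_0)$. Subtracting them from the output gives an estimate $\hat C_u$ with $|\hat C_u-C_u|=|\hat\pi(u)-\pi(u)|/(1-\gamma)$. Put
$$\hat Z_u=\frac1\omega\Big(s\hat C_u-\sum_{v\in V(u)}\pi(v)\Big),$$
and let $\theta_u$ be the sign of $\hat Z_u$, with $\theta_u=1$ if $\hat Z_u=0$. This is a function of $(X,R_j)$.

Since $\sum_{v\in V(u)} A_{vu}\pi(v)=\bar\pi\sum_{v\in V(u)}A_{vu}+\omega Z_u$, we have
$$|\hat Z_u-Z_u|\le\frac s\omega|\hat C_u-C_u|+2\sum_{v\in V(u)}\frac{\pi(v)}\omega\Big|\frac s{2\deg(v)}-1\Big|+\frac{\bar\pi}\omega\Big|\sum_{v\in V(u)}A_{vu}\Big| .$$

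Let $\mathcal E$ be the event that the algorithm succeeds and $|X|\le qn$. It has probability at least $1-3\delta$. On $\mathcal E$ we have $1/\omega=O(qn)$, $\bar\pi/\omega=O(q)$ and $\pi(v)/\omega\le X_v+O(q)$. We bound the expectation on $\mathcal E$ of each of the three terms, summed over $u$.

- The first is $O(sqn(\varepsilon+n^{-2}))=O(cn\sigma)$, by $sq=L\sigma^2$ and (1).
- The degree of a source is $1+\mathrm{Bin}(s,1/2)$ and is independent of $X$, so $\mathbb E|s/(2\deg(v))-1|=O(s^{-1/2})$. The second term is thus $O(nqd/\sqrt s)=O(n\sigma/\sqrt L)$.
- The third is $O(nq\sqrt d)=O(n\sigma\sqrt q)$.

We always have both $\theta_uZ_u\ge|Z_u|-2|\hat Z_u-Z_u|$ and $\theta_uZ_u\ge-|Z_u|$. Use the first inequality on $\mathcal E$, and the second, together with Cauchy–Schwarz, off $\mathcal E$. This gives
$$\mathbb E\sum_u\theta_uZ_u\ \ge\ \mathbb E\sum_u|Z_u|-O\big(c+L_0^{-1/2}+\sqrt\delta\big)\,n\sigma .$$
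The lemma follows for small enough $c$ and $\delta$ and large enough $L_0$. ∎

**2.3 The Sharing Lemma** Conditioning on the record of a receiver can correlate its edges with the labels. The next lemma charges all such correlation, over all receivers, to the bits sent by group $g$. Bits sent by other machines do not enter the bound.

LEMMA 2.2. (SHARING LEMMA) *If the machines of group $g$ send $\beta$ bits in total, then $\sum_j I(A_j;X\mid R_j)\le\beta$.*

*Proof.* Let $A^*=(A_j)_{j\ge1}$. It is uniform on a product set $\Omega$ and independent of $(X,A_0)$. Let the transcript $\Pi$ consist of all messages of all machines, together with all $O_j$.

For a receiver $j$, let $\mathcal C_j$ be the set of values $a_j$ with the following property: on input $(a_j,A_0,X_{\rm rec})$, and given the incoming messages of $\Pi_j$, machine $j$ sends the outgoing messages of $\Pi_j$ and outputs $O_j$. This set is determined by $R_j$ and contains $A_j$. Hence
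$$H(A_j\mid R_j)\le \mathbb E\ln|\mathcal C_j|. \tag{4}$$

Fix $(X,A_0)$. The transcripts $\tau$ that occur partition $\Omega$ into classes $S_\tau$. Write $\mathcal C(\tau)=\prod_j\mathcal C_j$.

We claim that each $a\in\Omega$ lies in $\mathcal C(\tau)$ for at most $2^\beta$ of these transcripts. Suppose that $a\in\mathcal C(\tau)\cap\mathcal C(\tau')$ and that group $g$ sends the same bits in $\tau$ and $\tau'$. Suppose also that $\tau$ and $\tau'$ agree up to some round. In the next round, each receiver $j$ sends in both what it would send on $a_j$. Every other machine outside the group has a fixed input, so it too sends the same bits in both. By induction all messages agree, and then so do the outputs. Thus $\tau=\tau'$, which proves the claim.

By Jensen's inequality and the claim,
$$\mathbb E\ln\frac{|\mathcal C(\Pi)|}{|S_\Pi|}\le\ln\sum_\tau\frac{|\mathcal C(\tau)|}{|\Omega|}\le\beta .$$
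Given $\Pi=\tau$, the array $A^*$ is uniform on $S_\tau$. Also, each $R_j$ is a function of $(X,A_0,\Pi)$. Averaging over $(X,A_0)$, we obtain
$$\sum_jH(A_j\mid X,R_j)\ \ge\ H(A^*\mid X,A_0,\Pi)\ \ge\ \sum_j\mathbb E\ln|\mathcal C_j|-\beta .$$
Combining this with (4) proves the lemma. ∎

**2.4 Bounding the Correlation** We use three facts.

**(F1)** If $B$ is a uniform vector of signs and $M$ is a jointly distributed real vector with finite support, then
$$\mathbb E\langle B,M\rangle\le\sqrt{2\,I(B;M)\,\mathbb E\|M\|_2^2}.$$
Indeed, Pinsker's inequality and the independence of the $B_e$ give $\mathbb E\sum_e\mathbb E[B_e\mid M]^2\le2\sum_eI(B_e;M)\le2I(B;M)$. Now apply Cauchy–Schwarz.

**(F2)** Let $Y$ consist of $N$ independent Bernoulli$(q)$ bits, and let $I(Y;W)=\iota$. One can couple $(Y,W)$ with a vector $Y'$ that has the law of $Y$ and is independent of $W$, so that
$$\mathbb E\|Y-Y'\|_1\le\sqrt{2qN\iota}+2\iota .$$
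To see this, let $p_i=\Pr[Y_i=1\mid W,Y_{<i}]$. Take fresh uniform $\xi_i\in[0,1]$ and set $Y_i=\mathbf 1[\xi_i\le p_i]$ and $Y_i'=\mathbf 1[\xi_i\le q]$. The binary divergences $D_i=D(p_i\|q)$ satisfy $\sum_i\mathbb ED_i=\iota$. The inequality $D(p\|q)\ge(p-q)^2/(2\max\{p,q\})$ gives $|p_i-q|\le\sqrt{2qD_i}+2D_i$. Sum over $i$ and use concavity.

**(F3)** A matrix with at most $d$ rows and columns, whose entries are independent centered Bernoulli$(q)$ variables, has expected squared operator norm $O(qd\log n+\log^2n)$. This is a special case of [21, Theorem I]. For our parameters the bound is $O(\sigma^2\log n)$.

LEMMA 2.3. *If $\theta_u\in\{-1,1\}$ is a function of $(X,R_j)$ for every $j$ and $u\in U_j$, then $\mathbb E\sum_u\theta_uZ_u=O(n\sigma/\sqrt{\log n})$.*

*Proof.* Fix a receiver $j$. Let $V_j=\bigcup_{u\in U_j}V(u)$, let $Y$ be the restriction of $X$ to $V_j$, and write $\theta=(\theta_u)_{u\in U_j}$. Define
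$$\rho_j=I(A_j;R_j),\qquad \beta_j=I(A_j;X\mid R_j),\qquad \iota_j=I(Y;A_j,R_j).$$
Apply (F2) with $W=(A_j,R_j)$. Then draw the rest of $X$ from its conditional law given $(W,Y)$, so that $(X,A_j,R_j)$ has its original law. Put $\Delta=Y-Y'$, $h_j=\mathbb E\|\Delta\|_1$ and $e_j=H(\Delta)$. Listing the nonzero entries of $\Delta$ shows that $e_j=O((h_j+1)\log n)$.

For $w\in\mathbb R^{V_j}$, let $M(w,\theta)$ be the array indexed like $A_j$ whose entries are $w_v\theta_u$. Then
$$\sum_{u\in U_j}\theta_uZ_u=\langle A_j,M(\Delta,\theta)\rangle+\langle A_j,M(Y'-q,\theta)\rangle .$$

*The first term.* We have $I(A_j;\Delta,\theta)\le e_j+|U_j|$. By (P2), $\|M(\Delta,\theta)\|_2^2\le2\sigma^2\|\Delta\|_1$. So (F1) gives
$$\mathbb E\langle A_j,M(\Delta,\theta)\rangle\le2\sigma\sqrt{(e_j+|U_j|)\,h_j}. \tag{5}$$

*The second term.* Take $d$ copies $(Y'^{\,\ell},\theta^\ell)$ of $(Y',\theta)$ that are conditionally independent given $(A_j,R_j)$. Put
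$$M=\sum_{\ell=1}^dM(Y'^{\,\ell}-q,\theta^\ell).$$
Then $\mathbb E\langle A_j,M\rangle$ is $d$ times the expectation of the second term.

The pair $(Y',\theta)$ is a function of $(X,\Delta,R_j)$, so $I(A_j;Y',\theta\mid R_j)\le\beta_j+e_j$. By the conditional independence of the copies,
$$I(A_j;M)\le\rho_j+d(\beta_j+e_j).$$

Since $Y'$ is independent of $(A_j,R_j)$, all the bits $Y'^{\,\ell}_v$ are independent. The entries of $M$ that belong to target $u$ are obtained by multiplying the matrix $(Y'^{\,\ell}_v-q)_{v\in V(u),\,\ell\le d}$ with the vector $(\theta_u^\ell)_{\ell\le d}$. This vector has squared norm $d$, whatever its dependence on the matrix. By (P1) and (F3), $\mathbb E\|M\|_2^2=O(|U_j|\,d\,\sigma^2\log n)$. Applying (F1) and dividing by $d$ gives
$$\mathbb E\langle A_j,M(Y'-q,\theta)\rangle=O\Big(\sigma\sqrt{|U_j|\,(\rho_j/d+\beta_j+e_j)\log n}\Big). \tag{6}$$

*Summing over the receivers.* We bound the sum of each quantity.

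- The array $A_j$ is independent of $(A_0,X_{\rm rec})$, so $\rho_j\le2kT+O(|U_j|\log n)$. By (2), $\sum_j\rho_j/d=O(n\log n/\lambda)$.
- Group $g$ sends at most $k^2T/L$ bits. By Lemma 2.2 and (2), $\sum_j\beta_j\le n/\lambda^3$.
- The pair $(A_j,R_j)$ is a function of $(A,X_{\rm rec},\Pi_j)$, and $Y$ is part of $X^g$. By (3), $\sum_j\iota_j\le2n/\lambda^3$.
- By (P1), $q|V_j|\le\sigma^2\min\{|U_j|,n/s\}$. By (1) this is at most $\lambda|U_j|+n/k$. Hence $\sum_jq|V_j|\le2\lambda n$.

The last two bounds, (F2) and Cauchy–Schwarz give $\sum_jh_j=O(n/\lambda)$. Since $k\le n^{3/4}$, it follows that $\sum_je_j=O(n\log n/\lambda)$.

By Cauchy–Schwarz, the bounds (5) sum to $O(n\sigma/\sqrt\lambda)$ and the bounds (6) sum to $O(n\sigma\log n/\sqrt\lambda)$. The lemma follows because $\lambda\ge\log^3n$. ∎

For large $n$, Lemmas 2.1 and 2.3 contradict each other. Hence (2) is false, and Theorem 2.1 is proved.

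## 3 Algorithms and Techniques

**3.1 Routing and Simulation** We use two standard tools.

**Routing** [22]. Suppose that every machine is the source and the destination of at most $m$ messages of $O(\log n)$ bits. Sending each message through a random intermediate machine delivers all of them in $\tilde O(m/k)$ rounds w.h.p.

**Simulation** (cf. [5]). A PRAM algorithm with work $m$ and polylogarithmic depth can be run in $\tilde O(m/k^2)$ rounds w.h.p., provided that each machine holds $\tilde O(m/k)$ words of the input. Spread the processors evenly, assign memory cells to random machines, and let each machine merge its own requests to the same cell. A cell then receives at most $k$ requests per step. Each machine therefore handles $\tilde O(m/k+k)$ messages per step, and routing applies.

**3.2 PageRank**

THEOREM 3.1. *For $n^{-O(1)}\le\varepsilon<1$, PageRank can be computed w.h.p. to relative error $\varepsilon$ in $\tilde O(\min\{n/k,\ n/(\varepsilon^2k^2)\})$ rounds.*

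*Proof.* For the first bound, run $O(\log n)$ steps of power iteration with $O(\log n)$-bit numbers. In each step, each machine sends the values $\pi(v)/\deg(v)$ of its $\tilde O(n/k)$ vertices over every link. Since $\pi(v)\ge\gamma/n$, a small enough inverse-polynomial additive error gives relative error $\varepsilon$.

For the second bound, we follow [9, 17]. Start $r=\Theta(\varepsilon^{-2}\log n)$ tokens at each vertex. In each step a token stops with probability $\gamma$, and otherwise moves to a random out-neighbor. W.h.p. all tokens stop within $O(\log n)$ steps, and the fraction that stops at $v$ is $(1\pm\varepsilon)\pi(v)$.

Suppose that $c_v$ tokens leave $v$ and $c'_v$ tokens arrive at $v$ in some step. If $c_v\le k$, the home machine of $v$ picks their destinations. It sends one combined count for each destination vertex. If $c_v>k$, it picks only the destination machines and sends one count to each. Those machines know the relevant edges and pick the vertices.

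A machine thus sends or receives at most $nr/k+\sum_v(\min\{c_v,k\}+\min\{c'_v,k\})$ messages, where the sum is over its own vertices. The counts have the same law under every partition, so they are independent of the partition. By a Chernoff bound the load is $O(nr/k+k\log n)$ w.h.p., and routing applies. ∎

COROLLARY 3.1. *Let $k_0\le k\le\sqrt n$ and $n^{-O(1)}\le\varepsilon\le\min\{k^{-3/2},1/\log^2n\}$. Computing the PageRank of unweighted directed graphs w.h.p., to $\ell_1$ or relative error $\varepsilon$, takes $\tilde\Theta(n/k)$ rounds.*

**3.3 Approximate Shortest Paths**

THEOREM 3.2. (STRETCH VERSUS SPEEDUP) *There is a constant $C$ such that the following holds for all $2\le k\le n$ and $\alpha\ge C\log n$. In an undirected graph with integer weights in $[1,n^{O(1)}]$, the distances from a given source can be $\alpha$-approximated w.h.p. in $\tilde O(n/(k\alpha^2)+n/k^2)$ rounds.*

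We use the following known results.

- **Parallel distances** [3]. Take a connected undirected graph with $m$ edges and polynomially bounded positive integer weights. With $\tilde O(m)$ work and polylogarithmic depth, one can compute w.h.p. $2$-approximate single-source distances. Within the same bounds one can compute a Bourgain embedding of polylogarithmic dimension and distortion. After scaling and rounding, this is a map $\varphi$ to integer vectors with $\mathrm{dist}(u,v)\le\|\varphi(u)-\varphi(v)\|_\infty\le\Lambda\,\mathrm{dist}(u,v)$, where $\Lambda=\mathrm{polylog}(n)$.
- **Linear sketches** [1, 8]. Let $x$ be an integer vector whose dimension and entries are polynomially bounded. A linear sketch of $\tilde O(1)$ bits estimates $\|x\|_2$ within a factor of $2$ w.h.p. A linear sketch of $\tilde O(1+\|x\|_2^2/\tau^2)$ bits estimates every coordinate within $\pm\tau$ w.h.p.
- **Girth** (see [2]). A graph on $\nu\le n$ vertices with girth greater than $2\log n$ has $O(\nu)$ edges. In particular, the greedy algorithm gives an $O(\log n)$-spanner with $O(\nu)$ edges.

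LEMMA 3.1. (SAMPLING LEMMA) *Sample each edge of a multigraph on $\nu\le n$ vertices independently with probability $p$. Call an edge* bad *if its endpoints are at distance more than $2\log n$ in the sample. W.h.p. there are $O((\nu+\log n)/p)$ bad edges.*

*Proof.* Scan the edges in a fixed order, maintaining a subgraph $Q$ of the sample. An edge is a *candidate* if its endpoints are at distance more than $2\log n$ in the current $Q$. A candidate joins $Q$ if it is sampled. Every bad edge is a candidate. By the girth bound, only $O(\nu)$ candidates join $Q$. Each candidate joins with probability $p$, independently of the past. A Chernoff bound completes the proof. ∎

LEMMA 3.2. *Let $G$ be unweighted, and let $t\le\sqrt k$ be a power of two. In $\tilde O(n/(kt^2))$ rounds, the machines can compute w.h.p. an $O(t\log n)$-spanner $K$ of $G$, of which each machine stores $\tilde O(n/t^2+k)$ edges.*

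*Proof.* **Preparation.** This step uses no communication. Let $\mu$ be a large constant multiple of $\log n$. Call an edge *low* if both its endpoints have degree at most $4\mu k$, and *high* otherwise. This classification does not depend on the partition, and it is used only in the analysis. W.h.p., for every vertex $v$ and every machine, the number of neighbors of $v$ on that machine is

- at most $8\mu$ if $\deg(v)\le4\mu k$;
- at least $2\mu$ if $\deg(v)>4\mu k$;
- less than $2\mu$ if $\deg(v)<\mu k$.

The *bundle* of two machines, not necessarily distinct, is the set of edges between their vertices. Both machines know it. From each bundle they keep a greedy $O(\log n)$-spanner. They also keep every edge whose endpoints both have degree at most $8\mu$ within the bundle. Let $F$ be the set of all kept edges. Then $F$ is an $O(\log n)$-spanner of $G$ and contains all low edges. Each bundle keeps $\tilde O(n/k)$ edges, so each machine is incident to $\tilde O(n)$ edges of $F$.

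Using public coins, make each vertex a *center* with probability $1/k$. W.h.p. there are $O(n/k+\log n)$ centers, and every vertex of degree at least $\mu k$ is adjacent to one. Initially $K$ contains up to two edges for each vertex $u$, where such edges exist:

- an edge from $u$ to a center;
- an edge from $u$ to a vertex that has at least $2\mu$ neighbors on the home machine of $u$.

By the three degree estimates, both endpoints of every high edge are now within distance $2$ of a center in $K$. Assign such a center to each of these endpoints.

**Phases.** For $i=0,\dots,\log t$, put $p_i=4^i/t^2$. Using fresh public coins, let $S_i$ contain each pair of vertices with probability $p_i$. Phase $i$ adds edges to $K$ so that afterwards
$$\mathrm{dist}_K(u,v)\le2^i\quad\text{for all }uv\in F\cap S_i. \tag{7}$$
The last phase has $p_i=1$, so the final $K$ is an $O(t\log n)$-spanner of $G$.

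Phase $0$ adds all of $F\cap S_0$. This is $\tilde O(n/t^2)$ edges per machine.

In phase $i\ge1$, consider the metric $\mathrm{dist}'=\min\{\mathrm{dist}_K,2^i\}$. It arises from $K$ by joining an auxiliary vertex to all vertices with edges of length $2^{i-1}$. The machines compute its embedding $\varphi$ by simulation, and deliver $\varphi(v)$ to the home machine of $v$. Give each edge $uv$ the weight $w(uv)=\mathrm{dist}'(u,v)^2/4^i\le1$.

For a bundle, let $x$ be the concatenation of the vectors $\varphi(u)-\varphi(v)$ over its edges $uv\in F\cap S_i$. Then $x$ is the difference of two vectors, one known to each machine. Using linear sketches, the two machines first estimate $\|x\|_2$. One of them then learns every coordinate of $x$ within $\pm2^i/4$. It adds to $K$ each edge that has an estimated coordinate of absolute value at least $2^i/2$.

Every sampled edge with $\mathrm{dist}'=2^i$ is added, which gives (7). Every added edge has weight at least $1/(16\Lambda^2)$. So both the size of the sketches and the number of added edges are $\tilde O(1+\sum_e w(e))$, where the sum is over the edges of the bundle in $F\cap S_i$.

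**The load on a machine.** For each phase $a$, apply Lemma 3.1 with the sample $S_a$ to two multigraphs.

The first is the graph of low edges. It has $O(n/p_a)$ bad edges. These do not depend on the partition, and they form a graph of maximum degree at most $4\mu k$. By a Chernoff bound, each machine is incident to $\tilde O(n/(kp_a)+k)$ of them.

The second has the centers as its vertices. Each high edge of $F$ joins the centers assigned to its endpoints. This multigraph is independent of $S_a$, and it has only $\tilde O(n/(kp_a))$ bad edges in total.

Let $B_a\subseteq F$ be the set of edges that are bad in either multigraph. By (7), an edge of $F\setminus B_a$ has endpoints at distance $O(2^a\log n)$ in $K$ after phase $a$. Now fix $i\ge1$ and $e\in F$, and consider the least $a<i$ with $e\notin B_a$. If $a\ge1$, then $e\in B_{a-1}$. If there is no such $a$, then $e\in B_{i-1}$. In every case, the weight of $e$ in phase $i$ satisfies
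$$w(e)\le O(\log^2n)\Big(4^{-i}+\sum_{a<i}4^{a-i}\,\mathbf 1[e\in B_a]\Big).$$

The sample $S_i$ is independent of these weights. Hence w.h.p. the edges of $F\cap S_i$ incident to any one machine have total weight
$$\tilde O\Big(p_i4^{-i}n+\sum_{a<i}p_i4^{a-i}\Big(\frac n{kp_a}+k\Big)\Big)=\tilde O\Big(\frac n{t^2}+\frac nk+k\Big)=\tilde O\Big(\frac n{t^2}+k\Big).$$
Here we used $p_i4^{a-i}=p_a$ and $t^2\le k$.

So in each phase a machine sends, receives and adds to its store $\tilde O(n/t^2+k)$ words. Routing them takes $\tilde O(n/(kt^2))$ rounds. The graph $K$ always has $\tilde O(nk/t^2+k^2)$ edges, so each embedding is computed within the same bound. ∎

*Proof of Theorem 3.2.* Choose a power of two $t=\Theta(\min\{\alpha/\log n,\sqrt k\})$ with $t\le\sqrt k$. Split the edges into $O(\log n)$ classes, within each of which the weights differ by a factor of at most $2$. Apply Lemma 3.2 to each class. The union of the resulting subgraphs is an $O(t\log n)$-spanner with $\tilde O(nk/t^2+k^2)$ edges.

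Compute $2$-approximate distances in this spanner by simulation. To handle unreachable vertices, first join an auxiliary vertex to all vertices with sufficiently long edges. For suitable constants the total stretch is at most $\alpha$. The number of rounds is $\tilde O(n/(kt^2))=\tilde O(n/(k\alpha^2)+n/k^2)$. ∎

## 4 Conclusion

For $k_0\le k\le\sqrt n$, the speedup for PageRank falls from quadratic to linear as the required accuracy grows. For undirected distances, stretch about $\sqrt k$ is enough for quadratic speedup.

Two gaps remain. For intermediate $\varepsilon$ our PageRank bounds do not match, and we expect the upper bound to be the truth. We also prove no lower bound for distances. In particular, we do not settle whether exact distances require $\tilde\Omega(n/k)$ rounds, or whether quadratic speedup requires stretch polynomial in $k$.
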